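# How many constraint values are needed in weakly smooth convex constrained optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract** Level bundle methods evaluate the constraints in every iteration. We determine how many subgradient calls are needed when the constraints may be evaluated at only $V$ points. We consider convex problems on a compact set with Hölder smoothness exponent $\rho\in[0,1]$, a bounded multiplier and, optionally, known growth of order $q$. The dimension and the number of constraints are unrestricted. Suppose that $q>1+\rho$ or that no growth is assumed, and let $\epsilon^{-\sigma}$ be the optimal complexity with unlimited evaluations. For every fixed $V$, the complexity of both deterministic and randomized methods is
$$\Theta\big(\epsilon^{-\sigma}+\epsilon^{-1/V}\ln^{1-1/V}(1/\epsilon)\big).$$
The optimal rate therefore takes one evaluation if $\sigma\ge1$ and exactly $\lfloor1/\sigma\rfloor+1$ evaluations otherwise. If $q=1+\rho$ and the condition number exceeds an absolute constant, the deterministic complexity is $\Theta(V\epsilon^{-1/V})$ for $V\le\ln(1/\epsilon)$. The upper bounds are attained by an accelerated level method that never evaluates the objective.

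**Keywords** Convex optimization · Bundle method · Functional constraints · Oracle complexity · Lower bounds

## 1 Introduction

### 1.1 Problem description

We study the problem
$$F^*:=\min_{x\in X}F(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$
where $X$ is a compact convex set of Euclidean diameter at most $D$, the functions $F,g_i:X\to\mathbb R$ are convex, and the solution set $X^*$ is nonempty. Write $g=(g_1,\dots,g_m)$ and $G=(F,g)$. The rows of the matrix $J(x)$ are fixed subgradients of the components of $G$ at $x$, and $J_g(x)$ consists of the constraint rows. Vector inequalities are componentwise, and a scalar may stand for a constant vector.

We assume that, for some $L>0$ and $\rho\in[0,1]$,
$$B(y,x):=G(y)-G(x)-J(x)(y-x)\le L\|y-x\|^{1+\rho},\qquad\forall x,y\in X.\tag{2}$$
This covers nonsmooth ($\rho=0$), weakly smooth and smooth ($\rho=1$) functions. A point $x\in X$ is an *$\epsilon$-solution* if $h(x)\le\epsilon$, where $h(x):=\max\{F(x)-F^*,g_1(x),\dots,g_m(x)\}$ is the improvement function. Two further conditions describe the regularity of (1):
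$$h(x)\ge\mu\operatorname{dist}(x,X^*)^q,\qquad\forall x\in X,\tag{3}$$
$$F(x)\ge F^*-\Lambda\max\{0,g_1(x),\dots,g_m(x)\},\qquad\forall x\in X.\tag{4}$$
Here $\mu>0$ and $q\in[1+\rho,\infty]$, and $q=\infty$ means that (3) is not imposed. Condition (4) holds if (1) has a Lagrange multiplier of $\ell_1$-norm at most $\Lambda$, and $\Lambda=\infty$ means that it is not imposed. We set
$$p:=\frac2{1+3\rho},\qquad\sigma:=p\Big(1-\frac{1+\rho}q\Big).$$

A method knows $X$ and $m$ and may perform arbitrary computations. An oracle *call* at $x\in X$ returns $J(x)$. If the method designates the call as an *evaluation*, it also receives $G(x)$. Let $\mathcal P$ be the class of all instances with given $\rho,q,L,D,\mu,\Lambda$, in any dimension and with any $m$. We denote by $N_V(\epsilon)$ the least $N$ such that a deterministic method finds an $\epsilon$-solution of every instance in $\mathcal P$ with at most $N$ calls, at most $V$ of which are evaluations. We define $N_V^{\rm ran}(\epsilon)$ in the same way for randomized methods that succeed with probability at least $1/2$.

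Subgradients do not change when a constant is added to $g_i$, so at least one evaluation is indispensable. Our question is how $N_V(\epsilon)$ depends on $V$.

### 1.2 Related work

Level bundle methods for (1) go back to [9, 11], and [16] treats several inexact oracles. Lan [10] accelerated the level method uniformly in $\rho$. Chen, Ye and Zhang [4] brought this acceleration to (1). Their ACLB method takes $\mathcal O(\epsilon^{-1-p})$ iterations without (3) or (4). They single out one drawback: each iteration evaluates the functions twice, once for the cut and once for the upper bound. That remark prompted our question.

The number of iterations has since been reduced. Zhang and Lan [18] obtain $\mathcal O(\epsilon^{-1/2})$ for smooth problems with a multiplier, and Zoll and Grimmer [19] extend their approach to heterogeneous smoothness and uniform convexity. The parameter-free level methods of Deng, Lan and Lin [5] take $\mathcal O(\epsilon^{-p})$ calls, times a factor that depends on the multiplier and is at most of order $\log(1/\epsilon)$. Bisection on the level is analyzed in [17], and Lin and Zhang [12] obtain linear rates under quadratic growth. All these methods use constraint values at each linearization. The exponent $\sigma$ is known from restart schemes for problems without functional constraints [13, 15].

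Value queries are counted separately in work on finite maxima [3] and on noisy constraints [1], where their number is polynomial in $1/\epsilon$. We know of no published bound for (1) under a fixed budget of evaluations. Recovering a value from subgradients along a segment amounts to integrating a monotone function. With $N$ samples, the optimal deterministic error of that problem has order $1/N$ [8], and adaptive randomized rules do better [14].

### 1.3 Contribution

We determine $N_V(\epsilon)$ up to constant factors when $\Lambda<\infty$ (Theorem 10). If $q>1+\rho$, then for every fixed $V$
$$N_V(\epsilon),\ N_V^{\rm ran}(\epsilon)=\Theta\big(\epsilon^{-\sigma}+\epsilon^{-1/V}\ln^{1-1/V}(1/\epsilon)\big).$$
If $q=1+\rho$ and $L\ge1000\mu$, then $N_V(\epsilon)=\Theta(V\epsilon^{-1/V})$ uniformly for $1\le V\le\ln(1/\epsilon)$. Table 1 lists some consequences. Without (4), the upper bound still holds with an extra logarithmic factor on the term that does not involve $V$ (Theorem 4).

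**Table 1** Number of evaluations necessary and sufficient for a deterministic method to attain the optimal number of calls ($\Lambda<\infty$)

| Smoothness | Growth | Optimal calls | Evaluations |
|---|---|---|---|
| $0\le\rho\le1/3$ | none | $\epsilon^{-2/(1+3\rho)}$ | 1 |
| $1/3<\rho<1$ | none | $\epsilon^{-2/(1+3\rho)}$ | 2 |
| $\rho=1$ | none | $\epsilon^{-1/2}$ | 3 |
| $\rho=1$ | $q=4$ | $\epsilon^{-1/4}$ | 5 |
| $\rho=1$ | $q=3$ | $\epsilon^{-1/6}$ | 7 |
| $\rho=1$ | $q=2$, $L\ge1000\mu$ | $\ln(1/\epsilon)$ | $\Theta(\ln(1/\epsilon))$ |

Quadrature alone does not explain these bounds. Its error is proportional to the curvature of a constraint along a segment, and this can be large even between two nearly feasible points. However, a constraint with large curvature is slack at the midpoint of the segment. We show that this slack pays for the quadrature error, for all constraints at once.

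The results concern oracle complexity, and we have not optimized the constants. Our method needs $\mu$ and $q$ when it uses (3). The lower bounds let the dimension and $m$ grow with the number of calls. For fixed $V$, this growth is polynomial against deterministic methods and exponential against randomized ones. We do not treat the max-type objective term of [4] separately.

### 1.4 Paper organization

Section 2 describes the method, and Sect. 3 bounds its complexity. Section 4 proves the matching lower bounds. Section 5 contains closing remarks.

## 2 Accelerated level method with few evaluations

The method is built from two procedures, and neither makes an evaluation. Both use the computable quantity
$$\bar B(y,x):=(J(y)-J(x))(y-x)=B(y,x)+B(x,y),\qquad0\le B\le\bar B\le2L\|y-x\|^{1+\rho}.\tag{5}$$

The first procedure reduces the gap by a constant factor. Given $a\in X$ and $w\in\mathbb R^{m+1}$, it works with the shifted functions
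$$\phi(x):=w+G(x)-G(a),\tag{6}$$
whose values at $a$ are known. Its projection step, with one aggregated half-space, is that of [4, 9, 10]. The intercept of each cut is propagated from the preceding cut. The slope is taken about twice as far ahead as the iterate moves, which leaves a Bregman term to absorb the propagation error. A similar damping absorbs variance in [2].

> **Procedure 1** Gap reduction $\mathcal G(a,w,Y,\delta)$, where $Y\subseteq X$ is compact and convex, $a\in Y$ and $\delta>0$. Start with $K=1$.
>
> 1. (Initialization) Define $\alpha,\beta\in(0,1)$ by $(1-\alpha)^K=2/3$ and $1-\beta=(1-\alpha)^2$. Set $u_0=x_0=y_0=a$ and $w_0=w$.
> 2. For $k=0,\dots,K-1$:
>    - (Cut) Set $z_k=(1-\beta)u_k+\beta x_k$ and $\psi_k(x)=w_k+J(y_k)(z_k-y_k)+J(z_k)(x-z_k)$.
>    - (Projection) Let $Y_k=\{x\in Y:\psi_k(x)\le0,\ \langle x_k-a,x-x_k\rangle\ge0\}$. If $Y_k=\emptyset$, **return** "empty". Otherwise let $x_{k+1}$ be the projection of $a$ onto $Y_k$.
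>    - (Update) Set $u_{k+1}=(1-\alpha)u_k+\alpha x_{k+1}$, $y_{k+1}=(1-\alpha)u_{k+1}+\alpha x_{k+1}$ and $w_{k+1}=\psi_k(y_{k+1})$.
> 3. If $\sum_{k<K}\bar B(y_{k+1},z_k)\le\delta$, **return** $u_K$. Otherwise double $K$ and go to Step 1.

The second procedure overestimates the change of $g$ between $a$ and the midpoint of a segment $[a,b]$.

> **Procedure 2** Transport of values $\mathcal T(a,b,\nu,\tau)$, where $a,b\in X$, $\nu\in\mathbb N$ and $\tau>0$.
>
> 1. Set $d=(b-a)/2$ and write $\xi(t)=J_g(a+td)d$. Find the least integer $n\ge0$ with $2^{-n}(\xi(2^{-n})-\xi(0))\le\tau$.
> 2. Split each of the intervals $[0,2^{-n}]$ and $[2^{-j},2^{1-j}]$, $1\le j\le n$, into $\nu$ equal cells. **Return** the right Riemann sum of $\xi$ over this partition of $[0,1]$.

The main algorithm keeps a point $a_s$ and an upper estimate $v_s$ of $g(a_s)$. Its phases are grouped into $V$ epochs, some possibly empty, with one evaluation for each epoch. Put $R(\Delta)=2(\Delta/\mu)^{1/q}$ if $q<\infty$, and $R(\Delta)=\infty$ otherwise. Put $\ell=\ln(1/\epsilon)$ if $q>1+\rho$, and $\ell=1$ otherwise.

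> **Algorithm 1** Accelerated level method with $V$ evaluations, for $\epsilon\in(0,1/e)$.
>
> 1. Evaluate $g$ at some $\bar x\in X$. Let $a_0$ minimize the linearization of $F$ at $\bar x$ over $\{x\in X:g(\bar x)+J_g(\bar x)(x-\bar x)\le0\}$. Set $\Delta_0=\max\{1,2\|\bar B(a_0,\bar x)\|_\infty\}$ and $\Delta_s=0.9^s\Delta_0$.
> 2. Set $r=(\Delta_0/(\epsilon\ell))^{1/V}$, $s_0=0$ and $s_j=\min\{s\ge0:\Delta_s\le\epsilon r^{V-j}\}$ for $1\le j\le V$. Epoch $j$ consists of the phases $s_{j-1}\le s<s_j$. For these phases set $\nu_s=\lceil2400\sqrt{\Delta_{s_{j-1}}\Delta_s}/\Delta_{s_j}\rceil$.
> 3. Set $v_0=g(\bar x)+\nu_0^{-1}\sum_{k=1}^{\nu_0}J_g\big(\bar x+\tfrac k{\nu_0}(a_0-\bar x)\big)(a_0-\bar x)$.
> 4. For $s=0,\dots,s_V-1$:
>    - (Level search) Set $\eta=\Delta_s/20$ and $X_s=\{x\in X:\|x-a_s\|\le R(\Delta_s)\}$. *Test $k$* is the run $\mathcal G\big(a_s,(\Delta_s-k\eta,\,v_s-\eta),X_s,\eta\big)$. Try $k=1,2,4,\dots$ until a point is returned. By bisection, find $k$ such that test $k$ returns a point $b_s$, and either $k=1$ or test $k-1$ returns "empty".
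>    - (Midpoint) Set $a_{s+1}=(a_s+b_s)/2$.
>    - (Values) If $s+1\in\{s_1,\dots,s_{V-1}\}$, evaluate $v_{s+1}=g(a_{s+1})$. Otherwise set $v_{s+1}=v_s+\mathcal T(a_s,b_s,\nu_s,\Delta_s)$.
> 5. **Output** $a_{s_V}$.

Three remarks are in order. First, $\epsilon r^{V-1}=\Delta_0/(r\ell)<\Delta_0$, so $s_1\ge1$. Second, the bisection keeps an empty test at its lower end and a successful test at its upper end, so it needs no monotonicity. Third, the algorithm uses no value of $F$. It does not use $L$, $D$ or $\Lambda$, and $\rho$ enters only through the choice of $\ell$.

## 3 Convergence analysis

We begin with the two procedures.

**Lemma 1** *Let $\phi$ be given by (6), and let $R=\max_{x\in Y}\|x-a\|$. Then $\mathcal G(a,w,Y,\delta)$ has the following properties.*

(a) *If it returns "empty", then no $x\in Y$ satisfies $\phi(x)\le0$.*

(b) *If it returns a point $b$, then $b\in Y$ and $\phi(b)\le\frac23w+\delta$.*

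(c) *It makes $\mathcal O(1+(LR^{1+\rho}/\delta)^p)$ calls.*

*Proof* Fix $K$, and set
$$P_k=B(z_k,y_k),\qquad E_k=B(y_{k+1},z_k),\qquad U_k=B(u_k,z_k).$$
Let $T_k(x)=\phi(z_k)+J(z_k)(x-z_k)$ be the exact cut. By induction, $\phi(y_k)-w_k=\sum_{j<k}(P_j+E_j)$ and
$$\psi_k=T_k-d_k,\qquad d_k:=P_k+\sum_{j<k}(P_j+E_j)\ge0.\tag{7}$$

(a) Let $x\in Y$ satisfy $\phi(x)\le0$. By (7), $\psi_k(x)\le0$ for all $k$. The second inequality defining $Y_k$ is trivial for $k=0$. For $k\ge1$ it follows from $x\in Y_{k-1}$ and the optimality of the projection $x_k$. Hence $x\in Y_k$ for all $k$.

(b) All iterates lie in $Y$. We have $y_k=u_k+\alpha(x_k-u_k)$, $z_k=u_k+\beta(x_k-u_k)$ and $\beta-\alpha=\alpha(1-\alpha)$. With $A_k=(J(z_k)-J(y_k))(x_k-u_k)$, it follows that
$$P_k\le\bar B(z_k,y_k)=\alpha(1-\alpha)A_k,\qquad U_k=B(u_k,y_k)+B(y_k,z_k)+\alpha A_k\ge\alpha A_k.$$
Thus $P_k\le(1-\alpha)U_k$.

Next, $y_{k+1}=(1-\beta)u_k+\beta x_{k+1}$, and $T_k(x_{k+1})\le d_k$ by (7). Therefore
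$$\phi(y_{k+1})=T_k(y_{k+1})+E_k\le(1-\beta)(\phi(u_k)-U_k)+\beta d_k+E_k.$$
Since $\alpha\le1/3$, the number $\gamma:=\alpha/\beta=1/(2-\alpha)$ lies in $[1/2,3/5]$. As $u_{k+1}=(1-\gamma)u_k+\gamma y_{k+1}$, convexity gives
$$\phi(u_{k+1})\le(1-\alpha)\phi(u_k)+\alpha d_k+\tfrac35E_k-\tfrac12(1-\alpha)P_k.$$
We unroll this recursion, using $\sum_{k<K}\alpha(1-\alpha)^{K-1-k}=1/3$ and $(1-\alpha)^{K-k}\ge2/3$:
$$\phi(u_K)\le\tfrac23w+\tfrac13\sum_k(P_k+E_k)+\tfrac35\sum_kE_k-\tfrac13\sum_kP_k\le\tfrac23w+\sum_kE_k.$$
The test in Step 3 and (5) give $\sum_kE_k\le\delta$.

(c) The half-space in $Y_k$ gives $\|x_{k+1}-a\|^2\ge\|x_k-a\|^2+\|x_{k+1}-x_k\|^2$, so $\sum_k\|x_{k+1}-x_k\|^2\le R^2$. Moreover, $y_{k+1}-z_k=\beta(x_{k+1}-x_k)$ and $\beta\le2\ln(3/2)/K\le1/K$. By (5) and Hölder's inequality,
$$\sum_{k<K}\bar B(y_{k+1},z_k)\le2LK^{-1-\rho}K^{(1-\rho)/2}R^{1+\rho}=2LR^{1+\rho}K^{-1/p}.$$
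The doubling therefore stops at the latest when $K\ge(2LR^{1+\rho}/\delta)^p$. A pass with horizon $K$ makes at most $2K+1$ calls. □

**Lemma 2** *Let $a^+=(a+b)/2$ and $\Gamma=\frac12(g(a)+g(b))-g(a^+)\ge0$. Then*
$$0\le\mathcal T(a,b,\nu,\tau)-\big(g(a^+)-g(a)\big)\le(\tau+2\Gamma)/\nu.$$
*The procedure makes $\mathcal O\big(\nu\ln(e+L\|b-a\|^{1+\rho}/\tau)\big)$ calls.*

*Proof* By convexity, $g(a^+)-g(a)$ lies between the left and right Riemann sums of $\xi$ for any partition of $[0,1]$. For our partition, $\nu$ times the difference of these sums equals
$$2^{-n}\big(\xi(2^{-n})-\xi(0)\big)+\sum_{j=1}^n2^{-j}\big(\xi(2^{1-j})-\xi(2^{-j})\big).$$
The first term is at most $\tau$. Summation by parts turns the second into
$$\xi(1)-\Big[2^{-n}\xi(2^{-n})+\sum_{j=1}^n2^{-j}\xi(2^{1-j})\Big].$$
The bracket is a right Riemann sum, so it is at least $g(a^+)-g(a)$. Also $\xi(1)\le g(b)-g(a^+)$. Hence the second term is at most $2\Gamma$.

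By (5), $2^{-j}(\xi(2^{-j})-\xi(0))\le2^{-j}L\|b-a\|^{1+\rho}$ for every $j\ge0$, which bounds $n$. There are at most $(n+1)\nu+1$ calls. □

Working with $v_s$ in place of $g(a_s)$ tightens the constraints by the unknown vector $e_s:=v_s-g(a_s)$. Some of its components may be much larger than $\Delta_s$. The next proof shows that the tightened problem still has a good point, namely a mixture of a solution with earlier midpoints. Put
$$\Omega:=\sup_XF-\inf_XF,\qquad\chi:=\ln\big(e+\min\{\Lambda,\Omega/\epsilon\}\big).$$

**Proposition 3** *For $0\le s\le s_V$, the iterates of Algorithm 1 satisfy*
$$F(a_s)\le F^*+\Delta_s,\qquad g(a_s)\le v_s\le\Delta_s.\tag{8}$$
*Each phase makes $\mathcal O(\chi)$ tests.*

*Proof* The problem in Step 1 is a relaxation of (1). Hence $F(a_0)\le F^*+\Delta_0/2$ and $g(a_0)\le\Delta_0/2$ by (5). Comparing left and right Riemann sums gives
$$0\le e_0\le\Delta_0/(2\nu_0)\le\Delta_{s_1}/40.$$
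This proves (8) for $s=0$.

Set $\Gamma_t=\frac12(g(a_t)+g(b_t))-g(a_{t+1})$. Assume that (8) holds up to the index $s<s_V$, and that
$$g(a_{t+1})\le\Delta_t-\Gamma_t\quad\text{for all }t<s.\tag{9}$$
Let phase $s$ belong to epoch $j$. Sums over $t$ below range over $s_{j-1}\le t<s$. Since $\sum_{i\ge0}0.9^{i/2}<20$, the choice of $\nu_t$ gives
$$Z:=\sum_t\Delta_t/\nu_t\le\Delta_{s_j}/120\le\Delta_s/120.$$
We also have $e_{s_{j-1}}\le\Delta_s/40$, because this vector is $e_0$ for $j=1$ and zero otherwise.

*A good point of the tightened problem.* Let $x^*$ be a solution nearest to $a_s$, and set
$$c=\Big(1-\sum_t\frac2{\nu_t}\Big)x^*+\sum_t\frac2{\nu_t}a_{t+1}.$$
This is a convex combination, since $\sum_t2/\nu_t\le2Z/\Delta_s<1$. By (8), $F(c)\le F^*+2Z\le F^*+\eta$. By (9) and Lemma 2,
$$g(c)+e_s\le\sum_t\frac{2(\Delta_t-\Gamma_t)}{\nu_t}+e_{s_{j-1}}+\sum_t\frac{\Delta_t+2\Gamma_t}{\nu_t}=3Z+e_{s_{j-1}}\le\eta.$$

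We claim that $c\in X_s$. This is trivial if $q=\infty$, so let $q<\infty$ and $R=R(\Delta_s)$. By (3) and (8), $\|x^*-a_s\|\le R/2$. For $i<s$ we have $\|a_{i+1}-a_i\|\le R(\Delta_i)/2\le R\Delta_i/(2\Delta_s)$, because $q\ge1$. Since $\sum_{i>t}\Delta_i=9\Delta_t$, we obtain
$$\|c-a_s\|\le\frac R2+\sum_t\frac2{\nu_t}\cdot\frac{9R\Delta_t}{2\Delta_s}=\frac R2+\frac{9RZ}{\Delta_s}\le R.$$

*The level search.* In test $k$, the function (6) is $\phi=(F-\tau_k,\ g+e_s-\eta)$, where $\tau_k=F(a_s)-\Delta_s+k\eta$. If $\tau_k\ge F^*+\eta$, then $\phi(c)\le0$, so the test returns a point by Lemma 1(a). By (4) and (8), $F^*-F(a_s)\le\min\{\Lambda\Delta_s,\Omega\}$. As $\Delta_s>\epsilon$, every test with $k\ge21+20\min\{\Lambda,\Omega/\epsilon\}$ returns a point. The search thus takes $\mathcal O(\chi)$ tests.

The selected $k$ satisfies $\tau_{k-1}<F^*+\eta$, either because test $k-1$ was empty or because $\tau_0\le F^*$. Lemma 1(b) now yields
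$$F(b_s)\le\tfrac23F(a_s)+\tfrac13\tau_k+\eta\le F^*+\tfrac34\Delta_s,\qquad g(b_s)+e_s\le\tfrac23v_s+\tfrac43\eta\le\tfrac34\Delta_s.$$

*The midpoint.* Averaging these bounds with (8) gives
$$F(a_{s+1})\le F^*+\tfrac78\Delta_s,\qquad g(a_{s+1})+e_s\le\tfrac78\Delta_s-\Gamma_s.$$
As $e_s\ge0$, this proves (9) for $t=s$. It also proves (8) for $s+1$ if $v_{s+1}$ is evaluated. Otherwise Lemma 2 and $\nu_s\ge40$ give
$$g(a_{s+1})\le v_{s+1}\le\tfrac78\Delta_s-\Gamma_s+(\Delta_s+2\Gamma_s)/\nu_s\le0.9\Delta_s.$$
This completes the induction. □

**Theorem 4** *Let $\epsilon\in(0,1/e)$, $V\ge1$, $q\in[1+\rho,\infty]$ and $\Lambda\in[0,\infty]$. For every instance in $\mathcal P$, Algorithm 1 returns an $\epsilon$-solution using at most $V$ evaluations and*
$$\mathcal O\big(\chi\,K(\epsilon)+V\epsilon^{-1/V}\ell^{\,1-1/V}\big)$$
*calls. Here $K(\epsilon)=\epsilon^{-\sigma}$ if $q>1+\rho$, and $K(\epsilon)=\ln(1/\epsilon)$ if $q=1+\rho$. The hidden constant depends only on $\rho,q,L,D,\mu$.*

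*Proof* The output is an $\epsilon$-solution by (8), and the number of evaluations is clear. Define
$$\kappa(\Delta):=1+L\min\{D,R(\Delta)\}^{1+\rho}/\Delta=\mathcal O(1+\Delta^{-\sigma/p}).$$
Since $1\le\Delta_0\le1+4LD^{1+\rho}$, there are $\mathcal O(\ln(1/\epsilon))$ phases. By Lemma 1(c) and Proposition 3, all level searches together make $\mathcal O(\chi\sum_{s<s_V}\kappa(\Delta_s)^p)=\mathcal O(\chi K(\epsilon))$ calls.

Now consider epoch $j$, and let $r_j=\Delta_{s_{j-1}}/\Delta_{s_j}$. Its phase $s=s_{j-1}+i$ has $\nu_s=\mathcal O(0.9^{i/2}r_j)$ and $\kappa(\Delta_s)\le0.9^{-i}\kappa(\Delta_{s_{j-1}})$. By Lemma 2, the transports of this epoch, together with Step 3 when $j=1$, make
$$\mathcal O\big(r_j(1+\ln\kappa(\Delta_{s_{j-1}}))\big)$$
calls. For $j=1$ we have $r_1\le r\ell/0.9$ and $\kappa(\Delta_0)=\mathcal O(1)$. For $j\ge2$ we have $r_j\le r/0.9$ and $1+\ln\kappa(\Delta_{s_{j-1}})=\mathcal O(\ell)$. In both cases the cost is $\mathcal O(r\ell)=\mathcal O(\epsilon^{-1/V}\ell^{1-1/V})$. □

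## 4 Lower complexity bounds

All instances in this section have $F\equiv0$, so (4) holds with $\Lambda=0$.

### 4.1 A family of hard instances

Let $q<\infty$ and $\Sigma_n=\{t\in\mathbb R^n_+:\sum_it_i\le1\}$. The set $X$ consists of the points $x=(2^{-l}t^l)_{l=0}^{\bar l}$ with $t^l\in\Sigma_n$, and its diameter is less than 2. We call $t^l$ *block $l$* and use the convention $t^l_0=0$. Define
$$k_l=1+\lfloor(q-1-\rho)l/2\rfloor,\qquad\varphi_l(u)=-2^{-ql}\ln(1+2^{k_l}u),\qquad H_l=-\varphi_l(1).$$
Then $2^{-ql}\le H_l\le2k_l2^{-ql}$ and $H_{l+1}\ge2^{-q}H_l$. A point *touches* the pair $(l,a)$ if $t^l_a>2^{-k_l}$. Each point touches fewer than $2^{k_l}$ pairs in block $l$.

A function $\zeta$ on $[0,1]$ with Lipschitz derivative is *admissible for block $l$* if $\zeta=0$ on $[0,2^{-k_l}]$, $\zeta'(1)=0$, and $|\zeta''|\le\varphi_l''$ almost everywhere. There is one constraint for each $\mathbf i\in\{0,\dots,n\}^{\bar l+1}$ with at most $V+1$ nonzero entries. It has the form
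$$g_{\mathbf i}(x)=b_{\mathbf i}+\sum_l(\varphi_l+\zeta_{l,\mathbf i})(t^l_{i_l}),\tag{10}$$
where $b_{\mathbf i}$ is a constant and each $\zeta_{l,\mathbf i}$ is admissible for block $l$.

Given blocks $l_1<\dots<l_{V+1}$ and coordinates $a_1,\dots,a_{V+1}\in\{1,\dots,n\}$, let
$$X^\circ=\{x\in X:t^{l_j}_{a_j}=1\text{ for all }j\}.$$
Let $\mathbf i^*$ have the entry $a_j$ in position $l_j$ for each $j$, and zeros elsewhere.

**Lemma 5** *Suppose that all points of $X^\circ$ are feasible for (10), that $g_{\mathbf i^*}=0$ on $X^\circ$, and that $\zeta_{l_{V+1},\mathbf i^*}=0$. Then (2) and (3) hold with $L=12$ and $\mu=6^{-q}/2$. Moreover, $h(x)\ge H_{l_{V+1}}/3$ for every $x$ that does not touch $(l_{V+1},a_{V+1})$.*

*Proof* Each $\varphi_l+\zeta_{l,\mathbf i}$ is convex, and its second derivative is at most $2\cdot2^{-ql}4^{k_l}\le8\cdot2^{-(1+\rho)l}$. Take two points at distance $w>0$. Let $\delta_l\le2^{-l}$ be the absolute difference of their coordinates $2^{-l}t^l_{i_l}$, so that $\sum_l\delta_l^2\le w^2$. The linearization error of $g_{\mathbf i}$ is at most $4\sum_l2^{(1-\rho)l}\delta_l^2$. The blocks with $2^{-l}\ge w$ contribute at most $4w^{1+\rho}$. The others contribute at most $4\sum2^{-(1+\rho)l}\le8w^{1+\rho}$. This proves (2).

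Let $f_j=\varphi_{l_j}+\zeta_{l_j,\mathbf i^*}$ and $w_j=1-t^{l_j}_{a_j}$. Since $f_j$ is convex and $f_j'(1)\le-2^{-ql_j}/2$, each summand in
$$h(x)\ge g_{\mathbf i^*}(x)=\sum_j\big(f_j(1-w_j)-f_j(1)\big)\tag{11}$$
is at least $2^{-ql_j}w_j/2$. Hence $X^*=X^\circ$.

For $x\notin X^*$ put $z=(2h(x))^{1/q}$. In $\sum_j2^{-l_j}w_j$, the terms with $2^{-l_j}\ge z$ total at most $2h(x)z^{1-q}=z$, and the others total at most $2z$. Therefore $\operatorname{dist}(x,X^*)\le2\sum_j2^{-l_j}w_j\le6z$, which is (3).

Finally, let $l=l_{V+1}$. If $x$ does not touch $(l,a_{V+1})$, the last summand of (11) is at least $H_l-2^{-ql}\ln2\ge(1-\ln2/\ln3)H_l\ge H_l/3$. □

We next build admissible functions that can be hidden from $M\ge1$ calls. In block $l$, split each interval $[2^{-i},2^{1-i}]$, $1\le i\le k_l$, into $\nu=2\lceil M/k_l\rceil$ equal cells. The number of cells, $k_l\nu$, is even and at least $2M$. To a cell $C$ in the $i$th interval we attach
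$$\zeta_C(u)=\frac{2^{-ql}4^i}9\int_0^u\operatorname{dist}(w,\mathbb R\setminus C)\,dw.$$
On that interval $\varphi_l''\ge2^{-ql}4^i/9$, so $\sum_C\theta_C\zeta_C$ is admissible whenever all $|\theta_C|\le1$. The derivative $\zeta_C'$ vanishes outside the interior of $C$, and $\zeta_C(1)=2^{-ql}/(36\nu^2)$ for every cell. The sum of $\zeta_C(1)$ over any half of the cells is therefore
$$\frac{2^{-ql}k_l}{72\nu}\ge\gamma_l(M):=\frac{H_lk_l}{288(M+k_l)}.\tag{12}$$

Given budgets $M_1,\dots,M_V$, we select the blocks by
$$l_1=0,\qquad l_{j+1}=\min\{l>l_j:H_l\le\gamma_{l_j}(M_j)\}.\tag{13}$$

**Lemma 6** *Suppose that $M_j\ge M\ge1$ for all $j$, that $\sum_jM_j\le2VM$, and that $\epsilon\ge H_{l_{V+1}}/3$. Then, for some $c=c(\rho,q)>0$,*
$$M\ge c\,\epsilon^{-1/V},\qquad\text{and}\qquad M\ge c\,\epsilon^{-1/V}(1+\ln M)^{1-1/V}\ \text{ if }q>1+\rho.\tag{14}$$

*Proof* Since $\gamma_l(M_j)<H_l$, the minimality in (13) gives $H_{l_{j+1}}\ge2^{-q}\gamma_{l_j}(M_j)$. Thus
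$$\frac{H_{l_{j+1}}}{H_{l_j}}\ge\frac{2^{-q}\min\{k_{l_j},M\}}{576M_j}.$$
Multiply these inequalities over $j$. Since $H_0\ge1$, $\prod_jM_j\le(2M)^V$ and $\min\{k_{l_j},M\}\ge1$, the first bound follows.

Next, $2^{-ql_2}\le H_{l_2}\le\gamma_0(M_1)\le1/M$, so $l_2\ge(\log_2M)/q$. If $q>1+\rho$, then $\min\{k_{l_j},M\}\ge c'(1+\ln M)$ for all $j\ge2$, with $c'=c'(\rho,q)>0$. This gives the second bound. □

### 4.2 The cost of limiting evaluations

Let $\mathcal P_0$ be the class with $L=12$, $D=2$, $\mu=6^{-q}/2$ and $\Lambda=0$. Call points and the output are both called *queries*. In the next two proofs, each evaluation lets the method find only one more of the coordinates $a_j$.

**Proposition 7** *Suppose that a deterministic method finds an $\epsilon$-solution of every instance in $\mathcal P_0$ with at most $N$ calls and at most $V\le N$ evaluations. Then (14) holds with $M=N/V$.*

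*Proof* Append evaluations at the output point until there are exactly $V+1$. Let $N_j$ be the number of calls strictly between evaluations $j$ and $j+1$, and let $M_j=N_j+N/V$. Then $\sum_jM_j\le2N$. Only finitely many sequences $(N_j)$ can occur, so we can fix $\bar l$ in advance such that (13) always gives $l_{V+1}\le\bar l$. Take $n>(N+V+1)2^{k_{\bar l}}$.

Start with all $b_{\mathbf i}$ and $\zeta_{l,\mathbf i}$ equal to zero, and answer each call according to the current instance. When the point of evaluation $j$ is announced, determine $l_j$ from (13). Choose $a_j$ so that no query so far, including this one, touches $(l_j,a_j)$. Before answering, modify the instance as follows.

- If $j=1$, add $H_0$ to every constraint with $i_0=a_1$. No value has been reported yet, so earlier answers remain correct.
- If $j\ge2$, take the cells of block $l_{j-1}$ for the budget $M_{j-1}$. At least half of them do not contain, in their interior, the coordinate $t^{l_{j-1}}_{a_{j-1}}$ of any of the $N_{j-1}$ intervening calls. By (12) and (13), some multiple $\zeta$ of the sum of their functions $\zeta_C$ is admissible and has $\zeta(1)=H_{l_j}$. Add $\zeta(t^{l_{j-1}}_{a_{j-1}})$ to every constraint with $i_{l_{j-1}}=a_{j-1}$ and $i_{l_j}=a_j$. The gradients at the intervening calls do not change. All calls before those, including all earlier evaluations, do not touch $(l_{j-1},a_{j-1})$, so their answers do not change either.

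On $X^\circ$, the $j$th added term equals $H_{l_j}$. It occurs only in constraints that also contain the term $\varphi_{l_j}(1)=-H_{l_j}$. As every $\varphi_l$ is nonpositive, the final instance satisfies the hypotheses of Lemma 5. The output does not touch $(l_{V+1},a_{V+1})$. Hence $\epsilon\ge H_{l_{V+1}}/3$, and Lemma 6 applies. □

Against a randomized method, the cells cannot be chosen after the calls. We hide the relevant constraints among decoys instead.

**Proposition 8** *Suppose that a randomized method with at most $N$ calls and at most $V$ evaluations finds an $\epsilon$-solution of every instance in $\mathcal P_0$ with probability at least $1/2$. Then (14) holds with $M=N$.*

*Proof* Use (13), and the cells, with all budgets equal to $N$. Set $\bar l=l_{V+1}$. For $j\le V$, choose $\theta_j\in(0,1]$ with $\theta_j\sum_C\zeta_C(1)=H_{l_{j+1}}$, where $C$ ranges over the cells of block $l_j$.

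For each $j\le V$ and each $a,a'\in\{1,\dots,n\}$, draw independently a *pattern* $\pi^{j,a,a'}$, uniformly among the sign vectors on these cells with zero sum. The instance $I_0$ has all $b_{\mathbf i}=0$. It has $\zeta_{l_j,\mathbf i}=\theta_j\sum_C\pi_C^{j,a,a'}\zeta_C$ whenever $i_{l_j}=a$ and $i_{l_{j+1}}=a'$, and all other $\zeta_{l,\mathbf i}$ vanish.

Draw $a_1,\dots,a_{V+1}$ independently and uniformly. Obtain $I_1$ from $I_0$ by adding $H_0$ to the constraints with $i_0=a_1$. For $j\ge2$, obtain $I_j$ from $I_{j-1}$ by replacing $\pi^{j-1,a_{j-1},a_j}$ with the all-plus pattern. On $X^\circ$, every coordinate of the selected blocks is 0 or 1, so the zero-sum patterns contribute nothing there. As in the preceding proof, $I_{V+1}$ satisfies the hypotheses of Lemma 5.

Fix the random bits of the method and run it on $I_{V+1}$. Call a query *premature for $j$* if it touches $(l_j,a_j)$ and fewer than $j$ evaluations precede it. Let $\mathcal E_{s,j}$ be the event that query $s$ is premature for $j$ and no earlier query is premature for any index. Let $\mathcal E'_{s,j}$ be the event that query $s$ of the run on $I_{j-1}$ touches $(l_j,a_j)$. Since $I_{j-1}$ is independent of $a_j$,
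$$\Pr(\mathcal E'_{s,j})\le2^{k_{\bar l}}/n.$$

On $\mathcal E_{s,j}$, the first $s-1$ queries touch no pair $(l_{j'},a_{j'})$ with $j'\ge j$. Their answers under $I_{V+1}$ and $I_j$ therefore agree. If $j=1$, none of them is an evaluation, so $\mathcal E_{s,1}\subseteq\mathcal E'_{s,1}$.

Let $j\ge2$. Each evaluation among these queries is preceded by fewer than $j-1$ evaluations, so it does not touch $(l_{j-1},a_{j-1})$. Condition on $a_1,\dots,a_{V+1}$ and on all patterns except the replaced one, $\pi^{j-1,a_{j-1},a_j}$. This determines the run on $I_{V+1}$ and leaves that pattern uniform. The coordinates $t^{l_{j-1}}_{a_{j-1}}$ of the first $s-1$ queries meet the interiors of at most $N$ cells, and there are at least $2N$ cells. The replaced pattern thus equals $+1$ on all cells that are met with probability at least some $p_0>0$ independent of $n$. In that case the first $s-1$ answers under $I_{j-1}$ and $I_j$ agree as well. Hence $p_0\Pr(\mathcal E_{s,j})\le\Pr(\mathcal E'_{s,j})$.

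Summing over $s\le N+1$ and $j\le V+1$, we see that for large $n$ a premature query occurs with probability less than $1/2$. Averaging over the random bits gives an instance on which, with probability greater than $1/2$, the output does not touch $(l_{V+1},a_{V+1})$. Thus $\epsilon\ge H_{l_{V+1}}/3$, and Lemma 6 applies. □

### 4.3 The complete trade-off

The term $\epsilon^{-\sigma}$ is classical [13]. For completeness, we verify it for our class with the smoothing construction of [6, 7].

**Proposition 9** *If $q>1+\rho$, then $N^{\rm ran}_\infty(\epsilon)\ge c\,\epsilon^{-\sigma}$ for some $c>0$ and all small $\epsilon$.*

*Proof* Consider a method that makes $N$ calls. Put $K=N+1$ and $2R=\min\{D,(\epsilon/\mu)^{1/q}\}$, with $2R=D$ if $q=\infty$. It suffices to show that the method fails when $512\epsilon K^{1/p}\le LR^{1+\rho}$.

Set $a=R/\sqrt K$, $\delta=a/(8K)$, $\lambda=\delta/4$ and $X=(a\Sigma_n)^K$. For independent uniform $i_1,\dots,i_K\in\{1,\dots,n\}$, define
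$$f_s(x)=\max_{k\le s}\{-x^k_{i_k}-k\delta\},\qquad\tilde f_s(x)=\min_y\Big\{f_s(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}.$$
The single constraint is $g=(8\epsilon/a)(\tilde f_K+a/2)$. Since $f_s$ is 1-Lipschitz, the minimizer $y$ lies within distance $\lambda$ of $x$, and $f_s-\lambda/2\le\tilde f_s\le f_s$. The gradient of $\tilde f_s$ has norm at most 1 and is $(1/\lambda)$-Lipschitz. So $g$ satisfies (2) with the constant $16\epsilon/(a\lambda^\rho)\le L$.

The point with $x^k_{i_k}=a$ for all $k$ has $g\le-4\epsilon$. Moving toward it shows that, whenever $g(x)>0$,
$$\operatorname{dist}(x,X^*)\le2R\min\{1,g(x)/\epsilon\}\le2R\,(g(x)/\epsilon)^{1/q}.$$
This gives (3).

If $x\in X$ and $x^s_{i_s}\le\delta/2$, then $f_K=f_s$ within distance $\lambda$ of $x$. In that case $\tilde f_K$ and $\tilde f_s$ have the same value and gradient at $x$. Consider the run in which call $s$ is answered using $\tilde f_s$. Its query $s$ is independent of $i_s$, so with probability at least $1-16K^2/n$ every query $s\le K$ has $x^s_{i_s}\le\delta/2$. This run then coincides with the true one. Its output has $\tilde f_K\ge-2K\delta=-a/4$, and hence $g\ge2\epsilon$. Taking $n>32K^2$ completes the proof. □

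**Theorem 10** *Fix $\rho\in[0,1]$, $L,D,\mu>0$ and $\Lambda\in[0,\infty)$. The following estimates hold as $\epsilon\to0$.*

(a) *Let $1+\rho<q\le\infty$. Then $N_\infty(\epsilon)$ and $N^{\rm ran}_\infty(\epsilon)$ are $\Theta(\epsilon^{-\sigma})$. For each fixed $V\ge1$, both $N_V(\epsilon)$ and $N^{\rm ran}_V(\epsilon)$ are*
$$\Theta\big(\epsilon^{-\sigma}+\epsilon^{-1/V}\ln^{1-1/V}(1/\epsilon)\big).$$

(b) *Let $q=1+\rho$ and $L\ge1000\mu$. Then $N_\infty(\epsilon)=\Theta(\ln(1/\epsilon))$, and $N_V(\epsilon)=\Theta(V\epsilon^{-1/V})$ uniformly for $1\le V\le\ln(1/\epsilon)$. For each fixed $V$, also $N^{\rm ran}_V(\epsilon)=\Theta(\epsilon^{-1/V})$.*

*Proof* The upper bounds follow from Theorem 4, since $\chi=\mathcal O(1)$ and $V\epsilon^{-1/V}\ge e\ln(1/\epsilon)$. For $N_\infty$, take $V>1/\sigma$ in (a) and $V=\lfloor\ln(1/\epsilon)\rfloor$ in (b).

For the lower bounds, we first embed $\mathcal P_0$ in $\mathcal P$. If $q=\infty$, we use $\mathcal P_0$ with $q=3$. Replace $X$ by $aX$ and $G$ by $b\,G(\cdot/a)$, where $a\le D/2$ and $b=La^{1+\rho}/12$. The smoothness constant becomes $L$, and the growth constant becomes $6^{-q}La^{1+\rho-q}/24$. The latter is at least $\mu$ for small $a$ in case (a), and by $L\ge1000\mu$ in case (b). The accuracy changes only by the fixed factor $b$.

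In case (a), Proposition 8 gives (14) with $M=N$. The first bound there shows that $\ln N$ is at least of order $\ln(1/\epsilon)$. The second then gives the term involving $V$, and Proposition 9 gives the other term.

In case (b), Proposition 7 with $V'=\min\{V,N\}$ gives $N\ge cV'\epsilon^{-1/V'}$. The function $V\mapsto V\epsilon^{-1/V}$ decreases on $[1,\ln(1/\epsilon)]$ and is everywhere at least $e\ln(1/\epsilon)$. This proves both deterministic claims. The randomized claim follows from Proposition 8. □

**Corollary 11** *In case (a) of Theorem 10, the least $V$ with $N_V(\epsilon)=\mathcal O(N_\infty(\epsilon))$ equals 1 if $\sigma\ge1$, and $\lfloor1/\sigma\rfloor+1$ if $\sigma<1$. The same holds for randomized methods. In case (b), $\Theta(\ln(1/\epsilon))$ evaluations are necessary and sufficient for a deterministic method to attain the rate $\mathcal O(\ln(1/\epsilon))$.*

*Proof* We have $\epsilon^{-1/V}\ln^{1-1/V}(1/\epsilon)=\mathcal O(\epsilon^{-\sigma})$ exactly when $1/V<\sigma$ or $V=\sigma=1$. In case (b), put $u=\ln(1/\epsilon)/V$. Then $V\epsilon^{-1/V}=(e^u/u)\ln(1/\epsilon)$, and for $u\ge1$ the factor $e^u/u$ is bounded exactly when $u$ is bounded. □

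## 5 Concluding remarks

We have shown that limiting the number of constraint evaluations adds a single term to the complexity of (1), and we have determined this term for problems with a bounded multiplier. For every polynomial rate in Theorem 10, a number of evaluations independent of $\epsilon$ preserves the rate, and every positive integer is the exact requirement of some class. Preserving the linear rate deterministically requires evaluations at a constant fraction of the calls. Our lower bounds use many constraints, and we do not determine the trade-off when $m$ or the dimension is fixed.

## References

1. Abronin, V., Gasnikov, A., Dvinskikh, D.: Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946 (2026)
2. Allen-Zhu, Z.: Katyusha: the first direct acceleration of stochastic gradient methods. J. Mach. Learn. Res. **18**(221), 1–51 (2018)
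3. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. In: Conference on Learning Theory (2021)
4. Chen, Y., Ye, X., Zhang, W.: Acceleration techniques for level bundle methods in weakly smooth convex constrained optimization. Comput. Optim. Appl. (2020). https://doi.org/10.1007/s10589-020-00208-9
5. Deng, Q., Lan, G., Lin, Z.: Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319 (2024)
6. Diakonikolas, J., Guzmán, C.: Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res. **21**(5), 1–31 (2020)
7. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**(1), 1–14 (2015)
8. Kiefer, J.: Optimum sequential search and approximation methods under minimum regularity assumptions. J. Soc. Ind. Appl. Math. **5**(3), 105–136 (1957)
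9. Kiwiel, K.C.: Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities. Math. Program. **69**, 89–109 (1995)
10. Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. **149**, 1–45 (2015)
11. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
12. Lin, Z., Zhang, Z.: Accelerated prox-level methods for unknown piecewise-smooth optimization II: function-constrained optimization. arXiv:2609.03251 (2026)
13. Nemirovskii, A., Nesterov, Y.: Optimal methods of smooth convex minimization. USSR Comput. Math. Math. Phys. **25**(2), 21–30 (1985)
14. Novak, E.: Quadrature formulas for monotone functions. Proc. Am. Math. Soc. **115**(1), 59–68 (1992)
15. Roulet, V., d'Aspremont, A.: Sharpness, restart, and acceleration. SIAM J. Optim. **30**(1), 262–289 (2020)
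16. van Ackooij, W., de Oliveira, W.: Level bundle methods for constrained convex optimization with various oracles. Comput. Optim. Appl. **57**(3), 555–597 (2014)
17. Zhang, H., Chen, L., Xu, J., Zhang, J.: Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530 (2024)
18. Zhang, Z., Lan, G.: Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807 (2022)
19. Zoll, A., Grimmer, B.: A universally optimal primal-dual method for minimizing heterogeneous compositions. arXiv:2503.07566 (2025)
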